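# A direct proof of the mixed integer formulation of the European day-ahead electricity market problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Madani and Van Vyve showed that the complementarity constraints describing European day-ahead auctions with block orders can be replaced by a single inequality, with no additional binary variable, provided that big-M constants deactivate the constraints of rejected blocks. Their proof passes through an auxiliary pair of primal and dual programs for each selection of blocks. A shorter proof is given here, which uses no auxiliary program and no duality theorem: once rearranged, the inequality says that a sum of non-negative terms is at most zero. The argument also identifies exactly which solutions are lost when the constants are too small. The case of interpolated preference curves, originally treated with quadratic programming duality, follows by a substitution.

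**Keywords:** day-ahead auctions, block orders, complementarity constraints, mixed integer programming.

**JEL classifications:** C61, D44

## 1 Introduction

### Block orders and European clearing rules

A day-ahead electricity auction selects orders to buy and sell power, subject to network capacities, and sets one price for each area and period. Hourly orders may be executed in part, whereas block orders are indivisible. Because of the latter, equilibrium prices need not exist. The European Market Model (EMM) requires equilibrium for the hourly orders and the network, and forbids the execution of a block at a loss, but it allows a profitable block to be rejected. These rules lead to a mathematical program with complementarity constraints (MPCC), see [8, 11].

The main theorem of Madani and Van Vyve [4, Theorem 2] replaces this MPCC by a mixed integer linear program (MILP) whose only binary variables are those of the blocks; see also the journal article [5]. It states that the two programs admit the same allocations and prices, when preference curves are stepwise and the big-M constants deactivate the constraints of rejected blocks. Theorem 3 of [4] is the analogue for interpolated curves.

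The proof in [4] fixes a selection of blocks and writes down a restricted welfare program, its dual and their complementarity conditions. This takes twenty-one further groups of constraints and two new families of multipliers. Feasible points are carried from one formulation to the other through this third system, by linear programming duality. For interpolated curves, the construction is repeated with Dorn's quadratic duality [1]. The later treatments [6, Section 2.3] and [7, Section 3.2], which cover more kinds of bids, are built on restricted programs of the same type.

### Contribution and structure of this note

We show that the intermediate system can be dispensed with. The proof of the main theorem consists of one identity and an inspection of signs. The interpolated case reduces to the stepwise case, so it needs neither a second construction nor Dorn's theorem.

The identity is classical. It is the computation behind complementary slackness [10]. In electricity pricing, the duality gap has been read as a sum of complementarity violations by Ruiz, Conejo and Gabriel [9] (see the account in [7, Section 3.1]), and as a sum of uplifts by Gribik, Hogan and Pope [2] (see [3, Theorem 1]). We also keep from [4] the step that resets the surplus variables of rejected blocks. The simplification comes from applying the computation to the MILP itself, one point at a time.

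Section 2 describes the model. Section 3 states and proves the main theorem, and Section 4 derives the interpolated case. The decomposition algorithm of [4] is not discussed.

## 2 Day-ahead Markets with Block Orders

### 2.1 Description and notations

We use the model of [4], written with vectors. All index sets are finite.

**Orders.** Hourly orders $i\in I$ have execution levels $x_i$, and block orders $j\in J$ have execution levels $y_j$. A block is *accepted* if $y_j=1$ and *rejected* if $y_j=0$. Each order $o\in I\cup J$ has a limit price $P^o$ and a vector of quantities $Q^o=(Q^o_{l,t})$, indexed by areas and periods, with purchases positive and sales negative.

**Prices.** The vector of market prices is $p=(p_{l,t})$. It ranges over a set $\Pi$, which is the whole space in [4] and a box in [6, 7]. We allow any $\Pi$. The value of order $o$, and its gain if fully executed at prices $p$, are

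$$c_o:=P^o\sum_{l,t}Q^o_{l,t},\qquad g_o:=c_o-Q^o\cdot p .$$

Thus $g_o$ abbreviates an affine function of $p$.

**Network.** The network variables $n$ determine the net positions $En$ and are subject to $Bn\le w$. In the notation of [4], $E=(e^k_{l,t})$ and $B=(a_{m,k})$. The price of network constraint $m$ is $u_m$.

**Objective function.** Both formulations maximize the welfare

$$W:=\sum_i c_ix_i+\sum_j c_jy_j .$$

**Common constraints.** Both also contain surplus variables $s_i,s_j$ and the following constraints. Here and below, a constraint is imposed for every value of its free indices.

$$0\le x_i\le 1,\qquad y_j\in\{0,1\},\tag{1}$$

$$\sum_i Q^ix_i+\sum_j Q^jy_j=En,\tag{2}$$

$$Bn\le w,\tag{3}$$

$$B^{\top}u=E^{\top}p,\qquad u\ge 0,\qquad p\in\Pi,\tag{4}$$

$$s_i\ge 0,\qquad s_i\ge g_i,\qquad s_j\ge 0.\tag{5}$$

### 2.2 The European Market Model as an MPCC

**MPCC formulation.** Maximize $W$ subject to (1)–(5) and

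$$(1-x_i)s_i=0,\qquad x_i(s_i-g_i)=0,\qquad u_m(w-Bn)_m=0,\tag{6}$$

$$s_j\ge g_j,\qquad y_j(s_j-g_j)=0.\tag{7}$$

This is the program of [4, Section 2.2]. It forces $x_i=1$ if $g_i>0$, and $x_i=0$ if $g_i<0$. An accepted block has $g_j=s_j\ge0$, while the gain of a rejected block is unrestricted.

## 3 The MILP Formulation

### 3.1 EMM with step orders

Choose a constant $M_j$ for each block. We also allow $M_j=+\infty$, with the convention $\infty\cdot0=0$, which amounts to dropping constraint (8) below when $y_j=0$.

**MILP formulation.** Maximize $W$ subject to (1)–(5) and

$$s_j\ge g_j-M_j(1-y_j),\tag{8}$$

$$W\ge\sum_i s_i+\sum_j s_j+w\cdot u.\tag{9}$$

This is the program of [4, Section 3.1]. There, the constants are assumed to deactivate (8) when $y_j=0$. In other words, (8) is then implied by $s_j\ge0$, which means that $g_j\le M_j$. We state the theorem for arbitrary constants, so that the role of this assumption is visible.

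By the *projection* of a formulation, we mean the set of points $(x,y,n,p,u)$ that are feasible for some choice of $s$.

**Theorem 1.** *The projection of the MILP consists exactly of the points in the projection of the MPCC that satisfy*

$$g_j\le M_j\quad\text{for every rejected block } j.\tag{10}$$

*In particular, if $g_j\le M_j$ for all $j\in J$ and $p\in\Pi$, then the two projections coincide, and the two programs have the same optimal allocations and prices.*

The second assertion is the equivalence in [4, Theorem 2]. It follows from the first because (10) is then automatic and $W$ does not involve $s$.

### 3.2 Surplus accounting and proof of Theorem 1

*Proof.* Since $c_o=g_o+Q^o\cdot p$, constraints (2) and (4) give

$$W-\sum_i x_ig_i-\sum_j y_jg_j\;=\;p\cdot En\;=\;u\cdot Bn .$$

Under the common constraints, (9) is therefore the same inequality as

$$\sum_i\big[(1-x_i)s_i+x_i(s_i-g_i)\big]+\sum_m u_m(w-Bn)_m+\sum_j(s_j-y_jg_j)\;\le\;0.\tag{11}$$

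(i) Take a feasible point of the MILP. Each product in the first two sums of (11) is non-negative by (1)–(5). Each term $s_j-y_jg_j$ is non-negative too, by (5) if $y_j=0$ and by (8) if $y_j=1$. Hence all of them vanish: (6) holds and $s_j=y_jg_j$. Accepted blocks thus satisfy (7). A rejected block has $s_j=0$, so (8) gives (10). Replacing its $s_j$ by $\max(0,g_j)$ then gives (7) and preserves (1)–(6).

(ii) Take a feasible point of the MPCC that satisfies (10). Replace $s_j$ by $0$ for each rejected block, which preserves (1)–(6). Accepted blocks have $s_j=g_j$ by (7), so now $s_j=y_jg_j$ for all $j$. Constraint (8) holds with equality for accepted blocks, and by (10) for rejected ones. Every term of (11) is zero, so (9) holds. $\square$

### 3.3 Choice of the constants

The proof of the equivalence is complete. We add three comments on its hypothesis.

**Bounded prices.** If $\Pi$ is the box $|p_{l,t}|\le\bar p$, the hypothesis holds with

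$$M_j=c_j+\bar p\sum_{l,t}|Q^j_{l,t}|,$$

compare [6, Section 2.4]. By (10), smaller constants cap the gain that a rejected block may forgo. This use of them was pointed out in [6, Section 4.2].

**The hypothesis cannot be dropped.** Consider one area, one period, no network and unrestricted prices. Let the only order be a sell block with $Q^j=-1$ and $P^j=0$. Then $y_j=0$ and $g_j=p$. The MPCC admits every price, whereas the MILP admits only $p\le M_j$.

**Unrestricted prices.** Even when finite constants cannot preserve all prices, they can preserve all execution levels.

**Proposition 1.** *If $\Pi$ is a polyhedron, for instance the whole space, then there are finite constants $M_j$ for which the MPCC and the MILP admit the same pairs $(x,y)$, and hence have the same optimal welfare.*

A remark to this effect appears in [6, Section 2.4], with a reference to [5]. A proof is given in the appendix. With a price box or without one, EMM with step orders can thus be solved as a MILP whose only binary variables are the $y_j$. This is the last assertion of [4, Theorem 2].

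## 4 Markets with interpolated orders

Suppose now that the marginal price of hourly order $i$ moves linearly from $P^i_0$ to $P^i_1$ as $x_i$ goes from $0$ to $1$. For these orders, put

$$c_i:=P^i_0\sum_{l,t}Q^i_{l,t},\qquad h_i:=(P^i_1-P^i_0)\sum_{l,t}Q^i_{l,t},\qquad g_i:=c_i+h_ix_i-Q^i\cdot p .$$

Block orders are unchanged, and the welfare becomes

$$W:=\sum_i\Big(c_ix_i+\tfrac12h_ix_i^2\Big)+\sum_jc_jy_j .$$

**MPCC formulation.** Maximize $W$ subject to (1)–(7), with the new $g_i$.

**MIQCP formulation.** Maximize $W$ subject to (1)–(5) with the new $g_i$, to (8), and to the quadratic constraint

$$W\ge\sum_is_i+\sum_js_j+w\cdot u-\tfrac12\sum_ih_ix_i^2.\tag{12}$$

These are the programs of [4, Section 4], with the dual variables $v_i$ identified with $x_i$ as prescribed there. The next statement contains [4, Theorem 3].

**Theorem 2.** *For interpolated orders, the projection of the MIQCP consists exactly of the points in the projection of the MPCC that satisfy (10). In particular, the projections coincide if $g_j\le M_j$ for all $j\in J$ and $p\in\Pi$.*

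*Proof.* Fix $(x,y,n,p,u)$. Consider the market with step orders in which order $i$ has limit price $P^i_0+(P^i_1-P^i_0)x_i$, and hence value $c_i+h_ix_i$. At the fixed point, this market has the same gains $g_i,g_j$ as the interpolated one. Its constraint (9) reads

$$\sum_i(c_i+h_ix_i)x_i+\sum_jc_jy_j\ge\sum_is_i+\sum_js_j+w\cdot u,$$

which is (12) with the last sum moved to the left. Each of the two formulations therefore imposes the same conditions on $s$ as its stepwise counterpart, and Theorem 1 applies. $\square$

The substitution is the usual linearization of a function at a point. It makes no use of the signs of the $h_i$.

## 5 Conclusions

When the big-M constants deactivate the constraints of rejected blocks, the equivalence found by Madani and Van Vyve can be read off inequality (11). The two formulations then differ only in the surplus variable of a rejected block, which is zero in the MILP and at least $\max(0,g_j)$ in the MPCC. The projection removes this difference. Since the argument concerns one point at a time and never uses optimality, it covers interpolated curves as well.

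## A Proof of Proposition 1

Theorems 1 and 2 do not depend on this appendix. We use two standard facts [10]: a linear image of a polyhedron is a polyhedron, and a bounded polyhedron is the convex hull of finitely many points.

*Proof.* By Theorem 1, every pair $(x,y)$ admitted by the MILP is admitted by the MPCC. For the converse, we may assume that the MPCC is feasible.

Fixing $y$ and choosing a vanishing factor in each product of (6) makes all constraints of the MPCC linear. Its feasible set is therefore a finite union of non-empty polyhedra $F$. The image of each $F$ in the $(x,y)$-space is bounded by (1), so it is the convex hull of finitely many points. Choose a preimage in $F$ of each of these points. Let $M_j$ be the largest value of $g_j$ at the chosen preimages, over all $F$.

Any pair $(x,y)$ admitted by the MPCC is the image of a convex combination of preimages chosen in a single $F$. This combination lies in $F$, and it satisfies (10) because each $g_j$ is affine. By Theorem 1, the MILP admits $(x,y)$. $\square$
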